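\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,booktabs}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\cV{\mathcal{V}}
\def\cF{\mathcal{F}}
\def\hC{\widehat{C}}
\def\d{\mathsf{d}}
\def\gi{\gamma_{\mathrm{iid}}}
\def\gx{\gamma_{\mathrm{exch}}}

\title{The Price of Local Coverage at Every Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted conformal prediction gives kernel-weighted coverage around one center,
chosen in advance. We ask how long a single, possibly randomized, prediction
band must be if it is to have this coverage at every center, in finite samples
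and under every distribution. For a fixed kernel of finite smoothness, periodic
covariates and bounded responses, we find the smallest excess length at regular
homoskedastic distributions, up to logarithmic factors. The rate depends on
whether coverage is required for all exchangeable data or only for i.i.d.\ data.
For the box kernel in one dimension it is $n^{-2/3}$ in the first case and
$n^{-3/4}$ in the second. Thus every method whose guarantee rests on
exchangeability alone loses a power of $n$. The i.i.d.\ rate changes form when
the smoothness of the kernel equals a quarter of the dimension. It is attained
by a band that sets its own level from an unbiased estimate of its squared
coverage error. The lower bounds also hold without periodicity.
\end{abstract}

\section{Introduction}

Let $Z_i=(X_i,Y_i)\in\R^d\times\R$, $i=1,\ldots,n+1$, be i.i.d.\ from an unknown
distribution, and let $\hC_n$ be a prediction band computed from the first $n$
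points. Fix $\alpha\in(0,1)$, a kernel $K\geq0$ and a bandwidth $h>0$. The band
has \emph{local coverage} at a center $x_0$ if
\begin{equation}
\label{eq:goal}
\E\Big[K\Big(\frac{X_{n+1}-x_0}{h}\Big)\one\{Y_{n+1}\notin\hC_n(X_{n+1})\}\Big]
\leq\alpha\,\E\Big[K\Big(\frac{X_{n+1}-x_0}{h}\Big)\Big].
\end{equation}
For the box kernel, this is coverage conditional on $X_{n+1}$ lying within
distance $h$ of $x_0$. It relaxes coverage conditional on $X_{n+1}=x_0$, which
no informative distribution-free band can offer for continuous covariates
\citep{vovk2012,lei2014}.

\citet{tibshirani2019} treat \eqref{eq:goal} as a covariate shift problem and
achieve it by weighted conformal prediction. Their band depends on $x_0$, and
their paper closes by leaving open the construction of one band for all centers.
Since the whole line always covers, this is a question about length. We answer
it with lower and upper bounds that match up to logarithmic factors, in the
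setting described next. The results are stated in Section \ref{sec:rates}, where
we also compare them with earlier work. Section \ref{sec:lower} proves the lower
bounds, Section \ref{sec:upper} constructs the bands, and Section
\ref{sec:discuss} discusses what the results leave open.

\subsection{Validity and excess length}

We take responses in $[-1,1]$, so that a band which occasionally returns every
response value has finite expected length. The reader may think of $Y$ as the
residual from a prefitted regression function. To exclude boundary effects we
take covariates in the torus $\T^d=[0,1)^d$, and wrap the kernel around it:
$$
w(x)\propto\sum_{k\in\Z^d}K\Big(\frac{x+k}{h}\Big),\qquad\int_{\T^d}w=1.
$$
For a function $f$ on $\T^d$ we write $f_t=f(\cdot-t)$. Norms $\|f\|_r$ and
inner products $\langle f,f'\rangle$ refer to Lebesgue measure. Bands may be
randomized, and $\hC_n(x)$ may be any measurable subset of $[-1,1]$.

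\begin{definition}
A band is \emph{i.i.d.-valid} if
\begin{equation}
\label{eq:valid}
\E\big[w_t(X_{n+1})\one\{Y_{n+1}\notin\hC_n(X_{n+1})\}\big]
\leq\alpha\,\E[w_t(X_{n+1})]\quad\text{for all }t\in\T^d,
\end{equation}
whenever $Z_1,\ldots,Z_{n+1}$ are i.i.d.\ from any distribution on
$\T^d\times[-1,1]$. It is \emph{exchangeably valid} if \eqref{eq:valid} holds
whenever they are exchangeable.
\end{definition}

As in the oracle comparisons of \citet{lei2018}, we measure length where the
noise is homoskedastic, symmetric and unimodal. At such a distribution the
shortest band with marginal coverage already has conditional coverage, so
\eqref{eq:valid} would cost nothing if it were required under that distribution
only.

\begin{definition}
A distribution $P$ is \emph{regular} if $X$ has a density $p$ bounded away from
zero and infinity, and $Y$ is independent of $X$ with an even, positive density
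$g$ on $[-1,1]$ that is continuously differentiable on $[0,1]$ and has $g'<0$ on
$(0,1)$. With $q$ defined by $\P\{|Y|\leq q\}=1-\alpha$, the \emph{excess
length} of a band at $P$ is
$$
\Delta(\hC_n,P)=\E\big[\mathrm{Leb}\big(\hC_n(X_{n+1})\big)\big]-2q,
$$
where the data are i.i.d.\ from $P$.
\end{definition}

No smoothness is asked of $p$. Throughout, $c$ and $C$ are positive constants
that may change from line to line. They may depend on $\alpha$, $d$, the kernel
and the regular distribution at hand, but not on $n$ or on the band. The symbol
$\asymp$ means equality up to such constants.

\subsection{Length lemma}

Excess length has two parts. Average overcoverage is charged linearly, whereas
fluctuations in coverage are charged only quadratically. To state this
Neyman--Pearson decomposition, let $\phi(x,y)$ be the probability that
$y\in\hC_n(x)$ given the training data, let $\phi^*(y)=\one\{|y|\leq q\}$, and
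put
$$
u(x)=\int\big(\phi(x,y)-\phi^*(y)\big)g(y)\,\d y,\qquad
v(x)=\int|\phi(x,y)-\phi^*(y)|\,|g(y)-g(q)|\,\d y.
$$

\begin{lemma}
\label{lem:length}
Let $P$ be regular and let $\hC_n$ be i.i.d.-valid, with excess length $\Delta$
at $P$. Then $u^2+v^2\leq Cv$, and both $\E[u(X_{n+1})]$ and $\E[v(X_{n+1})]$
lie in $[0,g(q)\Delta]$.
\end{lemma}

\begin{proof}
The functions $\phi-\phi^*$ and $g(q)-g$ never have opposite signs. Hence
$g(q)\int(\phi-\phi^*)\,\d y=u+v$, and
$g(q)\Delta=\E[u(X_{n+1})]+\E[v(X_{n+1})]$. Integrating \eqref{eq:valid} over
$t$ gives marginal coverage, that is, $\E[u(X_{n+1})]\geq0$. This proves the
second claim.

For the first, fix $x$ and let $s=\int|\phi-\phi^*|\,\d y$. The points within
$s/8$ of $\pm q$ contribute at most $s/2$ to this integral. Regularity gives
$|g(y)-g(q)|\geq c\,\big||y|-q\big|$, so $v\geq cs^2$. Also $|u|+v\leq Cs$.
\end{proof}

\section{Coverage at every center}
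\label{sec:rates}

\subsection{The two rates}

The kernel enters through the decay of its Fourier coefficients
$\widehat w(k)$, $k\in\Z^d$.

\begin{definition}
Let $\beta>0$. The kernel $w$ has \emph{order at least $\beta$} if it is bounded
and, for all $k\neq0$ and $\delta>0$,
\begin{equation}
\label{eq:order}
|\widehat w(k)|\leq C|k|^{-\beta-d/2},\qquad
\int\sup_{|t|\leq\delta}|w_t(x)-w(x)|\,\d x\leq C\delta.
\end{equation}
It has \emph{order exactly $\beta$} if in addition, for every large $R$, at
least $cR^d$ frequencies with $R\leq|k|\leq3R$ satisfy
$|\widehat w(k)|\geq c|k|^{-\beta-d/2}$.
\end{definition}

We check in Section \ref{sec:example} that the box and Epanechnikov kernels have
orders $1/2$ and $3/2$. Define
$$
\gi=\begin{cases}
\dfrac{d+4\beta}{2d+4\beta}&\text{if }\beta\geq d/4,\\[2ex]
\dfrac{d}{2d-2\beta}&\text{if }\beta<d/4,
\end{cases}
\qquad\text{and}\qquad
\gx=\frac{d+2\beta}{2d+2\beta}.
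$$
For all $\beta$ and $d$ we have $1/2<\gx<\gi<1$. Our main result is the
following.

\begin{theorem}
\label{thm:iid}
Fix $\alpha\in(0,1)$ and a kernel $w$ on $\T^d$.
\begin{itemize}
\item[(a)] If $w$ has order exactly $\beta$, then for every regular $P$ and all
large $n$, every i.i.d.-valid band satisfies
$$
\Delta(\hC_n,P)\geq c\,n^{-\gi}.
$$
\item[(b)] If $w$ has order at least $\beta$, then for each $n\geq2$ there is a
randomized i.i.d.-valid band, depending only on $n,\alpha,w,\beta$, such that
for every regular $P$,
$$
\Delta(\hC_n,P)\leq C\,n^{-\gi}(\log n)^{10}.
$$
\end{itemize}
\end{theorem}

Part (a) holds at each regular $P$ separately, so it applies even to bands that
are designed with $P$ in mind. The next result shows that the rate in Theorem
\ref{thm:iid} cannot be reached by an argument that uses only exchangeability.

\begin{theorem}
\label{thm:exch}
Fix $\alpha\in(0,1)$ and a kernel $w$ on $\T^d$.
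\begin{itemize}
\item[(a)] If $w$ has order exactly $\beta$, then for every regular $P$ and all
large $n$, every exchangeably valid band satisfies
$\Delta(\hC_n,P)\geq c\,n^{-\gx}/\log n$.
\item[(b)] If $w$ has order at least $\beta$, then for each $n\geq2$ there is a
randomized exchangeably valid band, depending only on $n,\alpha,w,\beta$, such
that $\Delta(\hC_n,P)\leq C\,n^{-\gx}(\log n)^2$ for every regular $P$.
\end{itemize}
\end{theorem}

\begin{remark}
\label{rem:euclid}
The lower bounds apply to the question as originally posed in $\R^d$. Suppose a
band satisfies \eqref{eq:goal} for all $x_0\in\R^d$ and all distributions.
Restrict it to data in $[0,1)^d\times[-1,1]$ and intersect it with $[-1,1]$.
Summing \eqref{eq:goal} over $x_0\in t+\Z^d$ then gives \eqref{eq:valid}.
\end{remark}

\begin{remark}
The reason for the gap is as follows. An exchangeably valid band must obey the
coverage constraints within every possible sample. It therefore treats sampling
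noise as real undercoverage, and pays for the size of that noise. An
i.i.d.-valid band only has to correct the \emph{expected} undercoverage. Two
independent subsamples give an unbiased estimate of a squared norm of this
quantity. If the level is adjusted by that estimate, downward or upward
according to its sign, then the noise averages out and affects length only at
second order.
\end{remark}

\begin{remark}
The closest guarantees that we know of are those of \citet{barber2021} and
\citet{gibbs2025}. The former obtain coverage on all sufficiently probable sets
in a VC class, such as balls, and compare their band with an oracle whose level
is changed by about $n^{-1/2}$. The latter obtain exact coverage over a
finite-dimensional space of shifts, and hence at finitely many centers. For
infinite-dimensional classes their guarantee has an error term. Localized
conformal methods \citep{guan2023,hore2025} have exact guarantees marginally or
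given a randomly drawn center; see \citet{conrad2026} for bounds on their
conditional coverage error under smoothness assumptions. The lower bounds of
\citet{areces2024} concern weighted coverage conditional on the training sample,
whereas \eqref{eq:goal} averages over that sample.
\end{remark}

\begin{remark}
For marginal coverage, conformal prediction is optimal among exchangeably valid
methods \citep{tibshirani2026}. \citet{li2026} proves the analogue for a single
known shift, and notes that it depends on requiring validity over all weighted
exchangeable laws. \citet{nouretdinov2003} and \citet{vovk2025} bound what can
be gained, for marginal coverage, by requiring only i.i.d.\ validity. Theorems
\ref{thm:iid} and \ref{thm:exch} show that for coverage at every center the gain
in excess length is a power of $n$.
\end{remark}

\subsection{Box and Epanechnikov kernels}
\label{sec:example}

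Let $K(x)=(1-|x|^2)^s\one\{|x|<1\}$ with $s\geq0$, and let $h<1/2$. We claim
that $w$ has order exactly $s+1/2$. The oscillation bound in \eqref{eq:order}
holds because $K$ is bounded, compactly supported and radially nonincreasing.
The Fourier transform of $K$ at $\omega$ is a multiple of
$|\omega|^{-d/2-s}J_{d/2+s}(2\pi|\omega|)$, and the asymptotics of the Bessel
function \citep[Chapter IV]{stein1971} give, for a fixed phase $\varphi$,
$$
\widehat w(k)=c\,|k|^{-s-1/2-d/2}\big\{\cos(2\pi h|k|-\varphi)+O(1/|k|)\big\}.
$$
If $k_1\geq|k|/2$, then increasing $k_1$ by one increases $|k|$ by between $1/2$
and $1$. The argument of the cosine then moves by an amount in
$[\pi h,2\pi h]\subset(0,\pi)$, so at one of the two frequencies the cosine is
bounded away from zero. This proves the claim. Table \ref{tab:rates} lists the
resulting exponents.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
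\toprule
Kernel&Dimension&$\gx$&$\gi$\\
\midrule
Box ($s=0$)&$d=1$&$2/3$&$3/4$\\
&$d\geq2$&$(d+1)/(2d+1)$&$d/(2d-1)$\\
Epanechnikov ($s=1$)&$d\leq6$&$(d+3)/(2d+3)$&$(d+6)/(2d+6)$\\
&$d\geq6$&$(d+3)/(2d+3)$&$d/(2d-3)$\\
\bottomrule
\end{tabular}
\caption{\small The optimal excess length is $n^{-\gamma}$, up to logarithmic
factors.}
\label{tab:rates}
\end{table}

The wrapped Gaussian kernel has order at least $\beta$ for every $\beta$. For
this kernel, Theorem \ref{thm:exch}(b) already gives excess length
$O(n^{-1+\epsilon})$ for any $\epsilon>0$.

\section{Lower bounds}
\label{sec:lower}

From now on write $b=\beta/d$. In this section $w$ has order exactly $\beta$,
$P$ is regular, and all expectations are under i.i.d.\ sampling from $P$. For
each center $t$ we perturb $P$ so that $[-q,q]$ undercovers at $t$, and we then
average the constraints \eqref{eq:valid} over $t$. The calculation adapts the
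second moment method of nonparametric testing \citep{ingster2003}. Here the
mixture is weighted by $w_t(X_{n+1})$, and its variance has to be of the same
small order as the undercoverage.

\subsection{Mixture lemma}

For each large $R$ there is a set of frequencies $F=-F$, of size $m\asymp R^d$,
on which $|\widehat w(k)|\asymp m^{-1/2-b}$. We will always take $m=O(n^{2/3})$.
For an amplitude $\theta\in(0,1]$, define the real function
$$
f(x)=\frac{\theta}{\sqrt{nm}}\sum_{k\in F}
\frac{\widehat w(k)}{|\widehat w(k)|}e^{2\pi ik\cdot x}.
$$
It satisfies
\begin{equation}
\label{eq:deficit}
\|f\|_2^2=\frac{\theta^2}{n},\qquad\|f\|_\infty\leq\sqrt{\frac mn},\qquad
D:=\langle w_t,f_t\rangle=\langle w,f\rangle\asymp\frac{\theta m^{-b}}{\sqrt n}.
\end{equation}
Fix a bounded function $\zeta$ on $[-1,1]$ that vanishes near $\pm q$ and has
$\int_{-1}^1\zeta g=0$ and $\int_{-q}^q\zeta g=-1$. Put
$$
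\psi_t(x,y)=\frac{f_t(x)\zeta(y)}{p(x)},\qquad
\Lambda_t=\prod_{i=1}^n\big(1+\psi_t(Z_i)\big),\qquad
\Lambda_t'=1+\sum_{i=1}^n\psi_t(Z_i).
$$
For large $n$ we have $|\psi_t|\leq1$ and $|f_t|\leq p$. Finally, let
$$
W=\int\Lambda_t\,w_t(X_{n+1})\,\d t,\qquad
W'=\int\Lambda'_t\,w_t(X_{n+1})\,\d t.
$$

\begin{lemma}
\label{lem:mixture}
We have $\E(W'-1)^2\leq C\theta^2m^{-1-2b}$ and
$\E(W-1)^2\leq C(\theta^2m^{-1-2b}+\theta^4/m)$.
\end{lemma}

\begin{proof}
Since $\int w_t(x)\,\d t=1$, expanding the product gives
$$
W-1=\sum_{\emptyset\neq S\subseteq\{1,\ldots,n\}}
\int w_t(X_{n+1})\prod_{i\in S}\psi_t(Z_i)\,\d t,
$$
and $W'-1$ is the part with $|S|=1$. The terms are orthogonal, because the
$\zeta(Y_i)$ are centered, independent, and independent of the covariates. As
$p$ is bounded above and below, a term with $|S|=l$ has second moment at most
$C^lI_l$, where
$$
I_l=\int\bigg(\int w_t(x)\prod_{i=1}^lf_t(x_i)\,\d t\bigg)^2
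\d x\,\d x_1\cdots\d x_l
=\int\langle w_t,w\rangle\langle f_t,f\rangle^l\,\d t.
$$
By Parseval's identity,
$I_1=\sum_k|\widehat w(k)|^2|\widehat f(k)|^2\leq C(\theta^2/n)m^{-1-2b}$, and
for $l\geq2$,
$$
I_l\leq\|w\|_2^2\,\|f\|_2^{2l-4}\sum_k|\widehat f(k)|^4
=\frac{\|w\|_2^2}{m}\Big(\frac{\theta^2}{n}\Big)^l.
$$
There are at most $n^l/l!$ sets of size $l$. Summing over $l$, with
$\theta\leq1$, gives both bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iid}(a)}

Let $z(x)=\int(\phi-\phi^*)\zeta g\,\d y$. Since $\zeta$ vanishes near $\pm q$,
we have $|z|\leq C_0v$ for a constant $C_0$. Apply \eqref{eq:valid} at the
center $t$ to the distribution $(1+\psi_t)P$. Its covariate density is still
$p$, and the likelihood ratio of the training sample is $\Lambda_t$. Therefore
$$
0\leq\E\bigg[\Lambda_t\int w_t(x)\Big\{p(x)u(x)+f_t(x)\big(z(x)-1\big)\Big\}
\,\d x\bigg].
$$
Put $B=(u+C_0v)(X_{n+1})$. Using $\Lambda_t\geq0$, $\E\Lambda_t=1$ and
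$|f_t|\leq p$, we obtain $D\leq\E[\Lambda_tw_t(X_{n+1})B]$. By Lemma
\ref{lem:length}, both $\E B$ and $\E B^2$ are at most $C\Delta$. Integrating
over $t$ and applying Cauchy--Schwarz,
$$
D\leq\E B+\E[(W-1)B]\leq C\Delta+C\sqrt{\Delta\cdot\E(W-1)^2}.
$$
By Lemma \ref{lem:mixture}, it follows that
\begin{equation}
\label{eq:tradeoff}
\Delta\geq c\min\bigg\{D,\ \frac{D^2}{\theta^2m^{-1-2b}+\theta^4/m}\bigg\}.
\end{equation}
If $b\geq1/4$, take $m\asymp n^{1/(2+4b)}$ and $\theta=m^{-b}$. Then $D$ and the
denominator in \eqref{eq:tradeoff} are both of order
$m^{-1-4b}\asymp n^{-\gi}$. If $b<1/4$, take $m\asymp n^{1/(2-2b)}$ and
$\theta=1$. Then both are of order $1/m\asymp n^{-\gi}$. \qed

\subsection{Proof of Theorem \ref{thm:exch}(a)}

Exchangeability allows a likelihood ratio that is essentially linear, which
removes the term $\theta^4/m$. Take $m\asymp n^{1/(2+2b)}$ and
$\theta=1/\log n$, so that $D\asymp n^{-\gx}/\log n$. Let
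$S_t=\sum_{i=1}^{n+1}\psi_t(Z_i)$. The law whose density with respect to
$P^{n+1}$ is proportional to $(1+S_t)_+$ is exchangeable, so
$$
\E\Big[(1+S_t)_+\,w_t(X_{n+1})\big\{\phi(X_{n+1},Y_{n+1})-(1-\alpha)\big\}\Big]
\geq0.
$$
By \eqref{eq:deficit}, $S_t$ has variance at most $C/(\log n)^2$ and centered
summands bounded by $C\sqrt{m/n}$. Bernstein's inequality gives
$\P\{S_t<-1\}\leq\exp(-c(\log n)^2)$, and $|S_t|\leq Cn$. Replacing $(1+S_t)_+$
by $1+S_t=\Lambda'_t+\psi_t(Z_{n+1})$ thus changes the expectation by at most
$n^{-2}$, for large $n$. We get
$$
-n^{-2}\leq\E\big[\Lambda_t'\,w_t(X_{n+1})u(X_{n+1})\big]
+\E\int w_t(x)f_t(x)z(x)\,\d x-D.
$$
An exchangeably valid band is i.i.d.-valid, so Lemma \ref{lem:length} applies.
Integrating over $t$ as before,
$$
D-n^{-2}\leq C\Delta+C\sqrt{\Delta\cdot\E(W'-1)^2}.
$$
Lemma \ref{lem:mixture} now gives $\Delta\geq c\min\{D,m/n\}$, and
$m/n\asymp n^{-\gx}$. \qed

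\section{Audited conformal prediction}
\label{sec:upper}

In this section $w$ has order at least $\beta$. We split each $w_t$ into coarse,
intermediate and fine scales. A conformal base band removes the coverage error
at coarse scales, and checks within its own sample that the error at fine scales
is small. Two independent replicates of the base band, which we call the audit,
deal with the scales in between.

\subsection{Scales}

Let $\rho=n^{-\gi}$ when proving Theorem \ref{thm:iid}, and $\rho=n^{-\gx}$ when
proving Theorem \ref{thm:exch}. Put
$$
L=\log n,\qquad\eta=L\sqrt\rho.
$$
Let $j_0$ and $J$ be the largest integers for which $m:=2^{j_0d}\leq n\rho$ and
$M:=2^{Jd}\leq(n\rho^2)^{-1/(2b)}$. Thus $m\asymp n\rho$ and
$M^{-b}/\sqrt n\asymp\rho$. We will also use
\begin{equation}
\label{eq:scales}
M\leq Cn\sqrt\rho,\qquad
\sum_{j_0<j\leq J}2^{j(d-2\beta)}\leq CLn\rho,\qquad
\sum_{j_0<j\leq J}2^{j(d/2-2\beta)}\leq CLn\rho^{3/2}.
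\end{equation}
Each sum has $O(L)$ terms, and there are three cases to check.
\begin{itemize}
\item If $\rho=n^{-\gi}$ and $b\geq1/4$, then $n\asymp m^{2+4b}$,
$\rho\asymp m^{-1-4b}$ and $M\asymp m^2$. So $n\sqrt\rho\asymp m^{3/2+2b}\geq
m^2$, and the terms of the two sums are at most $Cm$ and
$m^{1/2-2b}\asymp n\rho^{3/2}$, respectively.
\item If $\rho=n^{-\gi}$ and $b<1/4$, then $n\asymp M^{2-2b}$ and
$\rho\asymp1/M$. So $n\sqrt\rho\asymp M^{3/2-2b}\geq M$, and the terms are at
most $M^{1-2b}\asymp n\rho$ and $M^{1/2-2b}\asymp n\rho^{3/2}$.
\item If $\rho=n^{-\gx}$, then $M=m$ and the sums are empty.
\end{itemize}

Let $\cV_j$ be the space of functions that are polynomials of degree at most
$\ell=\lfloor\beta\rfloor$ on each half-open dyadic cube of side $2^{-j}$, and
let $\Pi_j$ be the $L^2$ projection onto it. By rescaling to the unit cube,
$$
\|f\|_\infty\leq C2^{jd/2}\|f\|_2\ \text{ for }f\in\cV_j,\qquad
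\|\Pi_jf\|_\infty\leq C\min\{\|f\|_\infty,2^{jd}\|f\|_1\}\ \text{ for bounded }f.
$$
For a finite signed measure $\nu$, write $\nu(f)=\int f\,\d\nu$, and let
$\Pi_j\nu$ be the element of $\cV_j$ with $\langle\Pi_j\nu,f\rangle=\nu(f)$ for
all $f\in\cV_j$. Define
$$
\langle\nu,\nu'\rangle_*=\sum_{j_0<j\leq J}2^{-2j\beta}
\langle\Pi_j\nu,\Pi_j\nu'\rangle,\qquad\|\nu\|_*^2=\langle\nu,\nu\rangle_*.
$$

\begin{lemma}
\label{lem:approx}
For all $t$, we have $\|w_t-\Pi_Jw_t\|_2\leq CM^{-b}$ and
$\|w_t-\Pi_Jw_t\|_\infty\leq CM^{1/2-b}$, the latter being an essential
supremum. For $n$ larger than a constant depending only on $w$ and $\beta$,
every finite signed measure $\nu$ satisfies
\begin{equation}
\label{eq:dual}
|\nu(\Pi_Jw_t-\Pi_{j_0}w_t)|\leq L\|\nu\|_*\quad\text{for all }t.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:order}, the part of $w_t$ with frequencies $|k|>2^j$ has $L^2$ norm
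at most $C2^{-j\beta}$. The derivatives of order $\ell+1$ of the remaining part
have $L^2$ norm at most $C2^{j(\ell+1-\beta)}$, so by the Bramble--Hilbert lemma
on each cube, that part is within $C2^{-j\beta}$ of $\cV_j$. Hence
$\|w_t-\Pi_jw_t\|_2\leq C2^{-j\beta}$, and the increments
$e_j=\Pi_jw_t-\Pi_{j-1}w_t\in\cV_j$ have $\|e_j\|_2\leq C2^{-j\beta}$.

For $b\leq1/2$ the supremum bound holds because $w$ is bounded. For $b>1/2$ it
follows by summing $\|e_j\|_\infty\leq C2^{j(d/2-\beta)}$ over $j>J$. Finally,
the left side of \eqref{eq:dual} is at most
$\sum_{j_0<j\leq J}\|e_j\|_2\|\Pi_j\nu\|_2\leq C\sqrt J\,\|\nu\|_*$, and
$J=O(L)$.
\end{proof}

We assume from now on that \eqref{eq:dual} holds, that
$\alpha\pm\eta\in(0,1)$, and that $2/L+L^{10}\rho\leq\alpha$. These conditions
do not involve the data distribution and exclude only finitely many $n$, for
which both of our bands return $[-1,1]$.

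\subsection{The base band}

Given $N$ points $Z_1,\ldots,Z_N$ and a level $a$ with $|a-\alpha|\leq\eta$, we
assign an exclusion probability $r_i$ to each point. Draw $N$ independent
uniform variables on $[0,1]$, and label them $U_1,\ldots,U_N$ so that larger
values of $|Y_i|$ receive smaller values of $U_i$, with ties broken at random.
Set
$$
\xi_i=\begin{cases}
1-a&\text{if }U_i<a(1-\eta),\\
-a&\text{if }U_i>a(1-\eta)+\eta,\\
0&\text{otherwise},
\end{cases}
$$
and let $I=\{i:\xi_i=0\}$ be the set of borderline points. Let
$f^*\in\cV_{j_0}$ solve the linear equations
\begin{equation}
\label{eq:balance}
\sum_{i\in I}f^*(X_i)f(X_i)=\sum_{i=1}^N\xi_if(X_i)
\quad\text{for all }f\in\cV_{j_0},
\end{equation}
and define
$$
r_i=a+\xi_i-\one\{i\in I\}f^*(X_i),\qquad
\nu=\frac1N\sum_{i=1}^N(r_i-a)\delta_{X_i}.
$$
Thus $r_i$ is $1$ for large $|Y_i|$ and $0$ for small $|Y_i|$, and the
borderline values are adjusted so that $\nu$ vanishes on $\cV_{j_0}$. Obtaining
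coverage from such an in-sample identity is the idea of \citet{gibbs2025}. We
enforce it by a linear adjustment, as in survey calibration \citep{deville1992},
because this will make $\nu$ unbiased at regular distributions.

Let $G$ be the event that all of the following hold:\footnote{Conditions over
all $t$ define universally measurable events, which suffices here.}
\begin{itemize}
\item[(G1)] \eqref{eq:balance} has a unique solution, and every $r_i$ lies in
$[0,1]$;
\item[(G2)] $N^{-1}\sum_iw_t(X_i)\geq1/L$ for all $t$;
\item[(G3)] $|\nu(w_t-\Pi_Jw_t)|\leq L\rho$ for all $t$;
\item[(G4)] $\|\nu\|_*^2\leq L^3\rho$.
\end{itemize}
On $G$ put $\bar r_i=r_i$ and $\bar\nu=\nu$. Off $G$ put $\bar r_i=0$ and
$\bar\nu=0$. The \emph{base band} at level $a$, built from $N-1$ training
points, is
$$
\hC^a(x)=\big\{y\in[-1,1]:\ \bar r_N\leq U_0\text{ when }Z_N=(x,y)\big\},
$$
where $U_0$ is one more independent uniform variable. The construction treats
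the $N$ points symmetrically. So if they are exchangeable, with $Z_N$ the test
point, then
\begin{equation}
\label{eq:base}
\E\big[w_t(X_N)\one\{Y_N\notin\hC^a(X_N)\}\big]
=\E\bigg[\frac1N\sum_{i=1}^Nw_t(X_i)\bar r_i\bigg]
=\E\bigg[\one_G\,\frac aN\sum_{i=1}^Nw_t(X_i)+\bar\nu(w_t)\bigg].
\end{equation}

\subsection{The audit}

Let $N=\lfloor(n+1)/3\rfloor$, and take three disjoint folds of the training
data, of sizes $N$, $N$ and $N-1$. For each sign $s\in\{-1,1\}$, run the
construction above at level $\alpha+s\eta$ on the first fold and on the second,
with independent randomization. Call the resulting measures $\bar\nu_s$ and
$\bar\nu_s'$, and put
\begin{equation}
\label{eq:lambda}
\lambda=L^{10}\rho+\frac1{L^4\rho}\sum_{s=\pm1}
\langle\bar\nu_s,\bar\nu_s'\rangle_*.
\end{equation}
The \emph{audited band} is defined as follows. If the first fold violates (G2),
or if $|\lambda|>\eta$, the audit fails and we return $[-1,1]$. Otherwise we
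draw a sign $s$ with probability $(1-s\lambda/\eta)/2$, and return the base band
$\hC^{\alpha+s\eta}$ built from the third fold. The average level used is then
$\alpha-\lambda$. Note that $\lambda$ can be negative, so this level can exceed
$\alpha$.

\begin{lemma}
\label{lem:valid}
The audited band is i.i.d.-valid.
\end{lemma}

\begin{proof}
Fix any distribution and any $t$, and let $\bar w=\E[w_t(X_1)]$. If
$\bar w<\alpha/L$, then by Markov's inequality the first fold satisfies (G2)
with probability at most $\alpha$. That fold is independent of the test point,
so \eqref{eq:valid} holds.

Now suppose $\bar w\geq\alpha/L$, which implies $\bar w\geq L^{-2}$. Let
$\mu=\max_s\|\E\bar\nu_s\|_*$. The third fold together with the test point has
the same law as the first fold. Since $\bar\nu_s$ vanishes on $\cV_{j_0}$, we
may combine \eqref{eq:base}, \eqref{eq:dual} applied to the measure
$\E\bar\nu_s$, and (G3). This shows that the $w_t$-weighted miscoverage of
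$\hC^{\alpha+s\eta}$ is at most
$$
(\alpha+s\eta)\bar w+L\mu+L\rho.
$$
Condition on the audit. If it succeeds, the weighted miscoverage of the audited
band is at most $(\alpha-\lambda)\bar w+L(\mu+\rho)$. The same bound holds if it
fails, because the miscoverage is then zero, while (G4) gives
$|\lambda|\leq L^{10}\rho+2/L\leq\alpha$ in all cases.

It remains to show that $\bar w\,\E\lambda\geq L(\mu+\rho)$. The first two folds
are independent and have the same law, so
$\E\langle\bar\nu_s,\bar\nu_s'\rangle_*=\|\E\bar\nu_s\|_*^2$. Hence
$$
\E\lambda\geq L^{10}\rho+\frac{\mu^2}{L^4\rho}
\geq\frac34L^{10}\rho+L^3\mu\geq L^3(\mu+\rho),
$$
where the middle step is the arithmetic-geometric mean inequality.
\end{proof}

\subsection{The base band at a regular distribution}

In the next two lemmas the points are i.i.d.\ from a regular $P$, with
$N\asymp n$ and $|a-\alpha|\leq\eta$, and $n$ is large.

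\begin{lemma}
\label{lem:regular}
We have $\P(G^c)\leq Cn^{-5}$ and $\|\E\bar\nu\|_*\leq Cn^{-4}$. If $\bar\nu'$
is an independent copy of $\bar\nu$, then
$|\langle\bar\nu,\bar\nu'\rangle_*|\leq CL^2\rho^{3/2}$ with probability at
least $1-Cn^{-5}$.
\end{lemma}

\begin{proof}
Call an event \emph{likely} if its complement has probability
$O(n^{-2d-5})$. We will intersect $O(n^{2d})$ likely events, with uniform
constants.

Under $P$, the $U_i$ are i.i.d.\ uniform and independent of the covariates. Let
$\cF$ be the $\sigma$-field generated by the covariates and the set $I$. Each
index lies in $I$ with probability $\eta$. Given $\cF$, the $\xi_i$ are
independent, bounded by one and centered, since $\xi_i=1-a$ with conditional
probability $a$ when $i\notin I$.

\emph{Step 1: the adjustment.} Let $H\in\cF$ be the event that
$$
\sum_{i=1}^Nf(X_i)^2\leq CN\|f\|_2^2\quad\text{and}\quad
\sum_{i\in I}f(X_i)^2\geq cN\eta\|f\|_2^2\quad\text{for all }f\in\cV_{j_0}.
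$$
Choose an orthonormal polynomial basis on each of the $m$ coarse cubes. The two
Gram matrices are then block diagonal, with blocks of fixed size that are sums
of independent positive semidefinite matrices of norm at most $Cm$. Their means
have eigenvalues of order $N$ and $N\eta$, respectively. Since
$N\eta/m\asymp L/\sqrt\rho$, the matrix Chernoff inequality \citep{tropp2012}
shows that $H$ is likely.

On $H$, the solution $f^*$ is unique and linear in $\xi$, so $\E[\nu\mid\cF]=0$.
By Hoeffding's inequality given $\cF$, for each basis function $f$ it is likely
that $|\sum_i\xi_if(X_i)|\leq C\sqrt{NL}$. Solving \eqref{eq:balance} cube by
cube then gives
$$
\|f^*\|_\infty\leq C\sqrt m\cdot\frac{\sqrt{NL}}{N\eta}\leq\frac{C}{\sqrt L},
$$
which implies (G1).

\emph{Step 2: one test function.} We claim that for each fixed bounded $f$, it
is likely that
\begin{equation}
\label{eq:conc}
|\nu(f)|\leq C\sqrt{\frac Ln}\Big(\|f\|_2+\frac{\|f\|_\infty}{\sqrt M}\Big).
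\end{equation}
On $H$, let $\tilde f\in\cV_{j_0}$ be the least squares fit to $f$ on the points
$X_i$, $i\in I$. The normal equations and \eqref{eq:balance} give
$\sum_{i\in I}f^*(X_i)f(X_i)=\sum_i\xi_i\tilde f(X_i)$, and so
$N\nu(f)=\sum_i\xi_i(f-\tilde f)(X_i)$. Moreover, on $H$,
$$
\sum_{i=1}^N\tilde f(X_i)^2\leq\frac C\eta\sum_{i\in I}\tilde f(X_i)^2
\leq\frac C\eta\sum_{i\in I}f(X_i)^2.
$$
By Bernstein's inequality it is likely that
$\sum_{i\in I}f(X_i)^2\leq C(N\eta\|f\|_2^2+L\|f\|_\infty^2)$, and that the same
bound with $\eta$ replaced by $1$ holds for the sum over all $i$. As
$L/\eta\leq CN/M$ by \eqref{eq:scales}, it is likely that
$$
\sum_{i=1}^N(f-\tilde f)(X_i)^2\leq CN\big(\|f\|_2^2+\|f\|_\infty^2/M\big).
$$
Hoeffding's inequality given $\cF$ now yields \eqref{eq:conc}. For $f\in\cV_J$
the second term in \eqref{eq:conc} can be absorbed into the first.

\emph{Step 3: intermediate scales.} Apply \eqref{eq:conc} to orthonormal bases
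of the spaces $\cV_j$, $j\leq J$, which have $O(n)$ elements in total. This
gives $\|\Pi_j\nu\|_2^2\leq CL2^{jd}/n$. By \eqref{eq:scales},
$\|\nu\|_*^2\leq CL^2\rho$, which implies (G4).

For an independent copy $\nu'$, we have $\langle\nu,\nu'\rangle_*=\nu(f)$ with
$f=\sum_{j_0<j\leq J}2^{-2j\beta}\Pi_j\nu'\in\cV_J$. Use the bound just proved
for $\Pi_j\nu'$, and then \eqref{eq:conc} conditionally on $\nu'$. By
\eqref{eq:scales},
$$
|\langle\nu,\nu'\rangle_*|\leq\frac{CL}{n}\sum_{j_0<j\leq J}2^{j(d/2-2\beta)}
\leq CL^2\rho^{3/2}.
$$

\emph{Step 4: all centers.} Take an $n^{-2}$-net of $\T^d$ with $O(n^{2d})$
points. For $t$ in the net, let
$\omega_t=\sup_{|t'-t|\leq n^{-2}}|w_{t'}-w_t|$. This function is bounded, and
has integral at most $Cn^{-2}$ by \eqref{eq:order}. The following events are
likely, the first by \eqref{eq:conc} and Lemma \ref{lem:approx}, the others by
Bernstein's inequality:
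$$
|\nu(w_t-\Pi_Jw_t)|\leq C\sqrt L\,\rho,\qquad
\frac1N\sum_iw_t(X_i)\geq c,\qquad
\frac1N\sum_i\omega_t(X_i)\leq\frac{CL}{n}.
$$
If $|t'-t|\leq n^{-2}$, then $\|\Pi_J(w_{t'}-w_t)\|_\infty\leq CMn^{-2}\leq C/n$.
Since $|r_i-a|\leq1$ under (G1), moving from $t$ to $t'$ changes the first two
quantities by at most $CL/n=o(\rho)$. This gives (G2) and (G3), and proves the
first and last assertions of the lemma.

\emph{Step 5: the mean.} As $\E[\nu\one_H]=0$, we have
$\E\bar\nu=\E[\nu\one_{G\setminus H}]-\E[\nu\one_{H\setminus G}]$. Both events
have probability $O(n^{-5})$. On $G$, $\|\nu\|_*\leq1$. On $H$, the
Cauchy--Schwarz inequality in place of Hoeffding's in Step 1 gives
$\|f^*\|_\infty\leq C\sqrt m/\eta\leq C\sqrt n$, so that
$\|\nu\|_*\leq C\sqrt{Mn}\leq Cn$. Hence $\|\E\bar\nu\|_*\leq Cn^{-4}$.
\end{proof}

\begin{lemma}
\label{lem:baselength}
The expected length of $\hC^a(X_N)$ is $2q+(\alpha-a)/g(q)+O(\eta^2)$.
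\end{lemma}

\begin{proof}
Let $T_i=2\int_{|Y_i|}^1g$. These variables are i.i.d.\ uniform, and
$1/g(Y_i)=\kappa(T_i)$ for a Lipschitz function $\kappa$ with
$\kappa(\alpha)=1/g(q)$ and $\int_0^\alpha\kappa=2-2q$. The expected length of
the excluded set is
$$
\E\Big[\frac{\bar r_N}{g(Y_N)}\Big]
=\E\bigg[\frac1N\sum_{i=1}^N\bar r_i\,\kappa(T_i)\bigg].
$$
The $T_i$ and the $U_i$ are two uniform samples arranged in the same order. By
the Dvoretzky--Kiefer--Wolfowitz inequality and Lemma \ref{lem:regular}, with
probability $1-O(n^{-5})$ we have both $G$ and $\max_i|T_i-U_i|\leq\eta$. On this
event $\sum_i\bar r_i=Na$, and $\bar r_i$ equals $r_i^*=\one\{T_i\leq a\}$
unless $|T_i-a|\leq2\eta$. Consequently,
$$
\frac1N\sum_i(\bar r_i-r_i^*)\kappa(T_i)
=\kappa(a)\Big(a-\frac1N\sum_ir_i^*\Big)
+O\Big(\frac\eta N\sum_i\one\{|T_i-a|\leq2\eta\}\Big).
$$
The first term on the right has mean zero, and the second has mean $O(\eta^2)$.
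All terms are bounded, so the exceptional event contributes $O(n^{-5})$. The
expected length of the band is therefore $2-\int_0^a\kappa+O(\eta^2)$. Expanding
around $a=\alpha$ finishes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:iid}(b) and \ref{thm:exch}(b)}

For Theorem \ref{thm:iid}(b), use the audited band with $\rho=n^{-\gi}$. It is
valid by Lemma \ref{lem:valid}. Let $P$ be regular and $n$ large. By
\eqref{eq:lambda} and Lemma \ref{lem:regular}, with probability $1-O(n^{-5})$
the first fold satisfies (G2) and
$$
|\lambda|\leq L^{10}\rho+C\sqrt\rho/L^2\leq\eta,
$$
so that the audit succeeds. The same lemma gives
$\E\lambda\leq L^{10}\rho+O(n^{-7})$. Given a successful audit, the expected
length is $2q+\lambda/g(q)+O(\eta^2)$ by Lemma \ref{lem:baselength}. Since
$|\lambda|\leq1$ always,
$$
\Delta(\hC_n,P)\leq\frac{\E\lambda}{g(q)}+C\eta^2+Cn^{-5}\leq CL^{10}\rho.
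$$

For Theorem \ref{thm:exch}(b), use the base band on all of the data, with
$N=n+1$, $\rho=n^{-\gx}$ and $a=\alpha-L^2\rho=\alpha-\eta^2$. Here $J=j_0$, so
on $G$, conditions (G2) and (G3) give
$$
\nu(w_t)\leq L\rho\leq(\alpha-a)\frac1N\sum_{i=1}^Nw_t(X_i).
$$
By \eqref{eq:base} the band is exchangeably valid. By Lemma
\ref{lem:baselength} its excess length is $O(L^2\rho)$. In both cases the
finitely many remaining $n$ are covered by enlarging $C$. \qed

\section{Discussion}
\label{sec:discuss}

In the setting studied here, one band can have exact local coverage at every
center, with an excess length of smaller order than $n^{-1/2}$. The best
exponent is determined by the smoothness of the kernel, and attaining it
requires an argument that uses independence. Three limitations remain.

\paragraph{Boundaries and shrinking bandwidths.}

By Remark \ref{rem:euclid} the lower bounds hold in $\R^d$, but we have proved
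matching upper bounds only on the torus. In $\R^d$, windows that barely meet the
support have arbitrarily small probability, and they may add a cost that depends
on the shape of the support. We have also kept $h$ fixed, and have not tracked
how the constants depend on it.

\paragraph{Heteroskedastic data.}

Coverage holds under every distribution, but the length guarantees concern
regular ones. When the law of the residual varies with $x$, our bands may return
all of $[-1,1]$. A separate fold can be used to choose between the audited band
and any other i.i.d.-valid band, without affecting validity. We do not claim
that the exponent $\gi$ can be attained uniformly over heteroskedastic
distributions.

\paragraph{Logarithms and randomization.}

The audited band is meant to establish the exponent. We have not optimized its
logarithmic factors, which make it unsuitable for realistic sample sizes as it
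stands. We do not know whether they can be removed in general, or whether a
nonrandomized band attains the same rate.

\subsection*{Acknowledgement of methods}

The cross product in \eqref{eq:lambda} is the standard unbiased estimate of a
squared norm, familiar from quadratic functional estimation \citep{bickel1988}
and kernel two-sample testing \citep{gretton2012}. The threshold $\beta=d/4$
also appears in the former problem. Here it is the point at which the terms of
the last sum in \eqref{eq:scales} change from decreasing to increasing.

\end{document}
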